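\documentclass[11pt,paper=a4,DIV=12,abstract=true]{scrartcl}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[round,authoryear]{natbib}
\setkomafont{disposition}{\normalfont\bfseries}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\rank}{rank}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Nbar}{\overline{\mathbb N}}
\newcommand{\dBL}{d_{\mathrm{BL}}}

\title{\Large On the Continuity of Conditioning on Gaussian\\ Stratification Factors: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

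\begin{document}
\maketitle

\begin{abstract}
The variance removed by stratified sampling is governed by the conditional expectation of the payoff given the stratification factor, so it matters whether this quantity withstands approximation of the factor.
Arandjelović and Cheridito recently proved that conditional expectations and conditional distributions converge along convergent sequences of Gaussian factors whose covariance rank is preserved in the limit.
Their argument, like the classical one by second quantisation, goes through a completeness theorem for the $L^2$ space of an infinite Gaussian family.
In this note, we show that no such theorem is needed.
Convergence can be tested on Lipschitz functions of one factor of the sequence at a time, and for these it follows from regressing one Gaussian vector on another.
Rounding the payoff to finitely many values then gives convergence of the conditional distributions.
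We recover both continuity theorems, and the universal approximation result for neural factors, under their original hypotheses.
\end{abstract}

\noindent\textbf{MSC 2020.} Primary 60G15; Secondary 60B10, 91G60\\
\textbf{JEL classification.} C15; G13

\section{Introduction}

Stratified Monte Carlo estimates the mean of a square-integrable payoff $G$ by sampling separately on regions defined by a random vector $Y$, the stratification factor. Write
\[
m_Y\coloneqq\E[G\mid\sigma(Y)],\qquad \mu_Y\coloneqq\mathcal L(G\mid\sigma(Y)).
\]
With proportional allocation and increasingly fine strata, the variance saved per sample tends to $\Var(m_Y)$; see \citet{GHS}. Good factors are usually known only approximately, which raises the question of whether $m_Y$ and $\mu_Y$ depend continuously on $Y$. In general they do not: if $\xi$ is standard normal, then $\xi/n$ determines $\xi$ for every $n$, while its limit carries no information.

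\citet[Theorems~3.4 and~3.7]{AC} show that, for factors given by Wiener integrals, continuity holds once such a loss of rank is excluded. If $Y_n\to Y$ in $L^2$ and the covariance matrix of $Y_n$ eventually has the rank of that of $Y$, then $\E[Z\mid\sigma(Y_n)]\to\E[Z\mid\sigma(Y)]$ in $L^2$ for every $Z\in L^2$, and the bounded Lipschitz distance from $\mu_{Y_n}$ to $\mu_Y$ tends to zero in $L^p$ for every finite $p$.

The first conclusion is known as strong convergence of $\sigma$-fields. General criteria for it are due to \citet{Kudo}, \citet{Fetter} and \citet{ABP}, and \citet{Vidmar} compares it with other modes of convergence. \citet{Goggin} and \citet{CP} study convergence of conditional expectations in distribution, while \citet{BPR} relate weak convergence of random measures to convergence of their test integrals.

We know of two routes to the Gaussian result. \citet{AC} verify it for complex exponentials of Wiener integrals. They then prove that these span a dense subspace of the $L^2$ space of the driving martingale, using an orthonormal basis of integrands, Fourier uniqueness for signed measures and martingale convergence. Alternatively, conditioning on a closed subspace of a Gaussian Hilbert space is the second quantisation of the projection onto it, and second quantisation is strongly continuous on contractions \citep[Chapter~4]{Janson}. This route is quick to quote, but rests on the Wiener chaos decomposition. In both cases, the work lies in approximating arbitrary functionals of infinitely many Gaussian variables.

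That work can be omitted. A variable orthogonal to every function of each single factor has all its conditional expectations equal to zero, so there is nothing to prove for it. One therefore only has to condition a function of $Y_m$ on $Y_n$, which is a problem about two finite-dimensional Gaussian vectors. Our contributions are as follows.
\begin{enumerate}[label=\Roman*.]
\item We prove the theorem on conditional expectations from this observation and one regression estimate. The proof uses no Fourier analysis, martingale convergence, chaos expansion or description of the $\sigma$-field of the driving process. It even applies to factors that are only pairwise Gaussian.
\item We deduce the theorem on conditional distributions from a single inequality. It replaces the convergence-determining class, auxiliary metric and subsequence argument of the original proof.
\end{enumerate}
The ingredients are classical, and what we offer is the choice of test variables. The removal of redundant coordinates is taken from \citet{AC}, who also use Gaussian regression. Our formula for the conditional expectation is a finite-dimensional form of Mehler's formula, and the orthogonality step is elementary Hilbert space geometry. Bounding the bounded Lipschitz distance through a finite partition is familiar from the study of empirical measures \citep{Dudley}.

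Section~\ref{sec:setting} fixes the setting and lists the tools. Section~\ref{sec:proofs} contains the proofs and the application to neural factors, and Section~\ref{sec:conclusion} concludes.

\section{Gaussian stratification factors}\label{sec:setting}

We work on a filtered probability space $(\Omega,\mathcal F,\mathbb F,\Prob)$ under the usual conditions, and do not distinguish random variables or $\sigma$-fields that agree up to null sets. The Euclidean norm is denoted by $|\cdot|$, and $\|U\|_2\coloneqq\E[|U|^2]^{1/2}$. The payoff $G$ is any element of $L^2(\Prob)$; this covers the path functionals $G=H(X)$ of \citet{AC}.

The factors are driven by a continuous $\R^d$-valued local martingale $(M_t)_{t\in[0,1]}$ that starts at zero and has deterministic covariation. Write $\mathrm d[M]_t=\pi(t)\,\kappa(\mathrm dt)$, where $\kappa$ is the Stieltjes measure of $\operatorname{tr}[M]$. The space $\Lambda^2$ consists of the Borel functions $f:[0,1]\to\R^d$ with $\|f\|_{\Lambda^2}^2\coloneqq\int f^\top\pi f\,\mathrm d\kappa<\infty$, modulo those of norm zero. The Wiener integral $\mathcal I(f)\coloneqq\int_0^1f(t)^\top\mathrm dM_t$ is linear in $f$ and has law $\mathcal N(0,\|f\|_{\Lambda^2}^2)$, being the terminal value of a continuous local martingale with deterministic quadratic variation. To $F=(f_1,\ldots,f_q)\in(\Lambda^2)^q$ we associate
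\[
Y^F\coloneqq(\mathcal I(f_1),\ldots,\mathcal I(f_q))^\top,\qquad \Sigma_F\coloneqq\Cov(Y^F).
\]
Only two properties of this construction enter the continuity proofs: any two factors form a centred Gaussian vector, and $F_n\to F$ implies $\|Y^{F_n}-Y^F\|_2\to0$.

We use three textbook facts about finite-dimensional random vectors.
\begin{enumerate}[label=(\alph*)]
\item If $(R,Y)$ is Gaussian and $\Cov(R,Y)=0$, then $R$ and $Y$ are independent.
\item If $R$ is independent of $Y$, $U$ is $\sigma(Y)$-measurable and $\varphi$ is bounded and Borel, then $\E[\varphi(U+R)\mid\sigma(Y)]=g(U)$, where $g(u)\coloneqq\E[\varphi(u+R)]$.
\item The variables $\varphi(Y)$, with $\varphi$ bounded and Lipschitz, are dense in $L^2(\sigma(Y))$.
\end{enumerate}
Fact (b) is Fubini's theorem. Fact (c) holds because, under the law of $Y$, every Borel set can be approximated from within by closed sets $C$, and $(1-k\operatorname{dist}(\cdot,C))^+\downarrow\mathbf 1_C$ as $k\to\infty$.

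\section{Continuity of conditional expectations and distributions}\label{sec:proofs}

Given $F_n,F\in(\Lambda^2)^q$, put $Y_n\coloneqq Y^{F_n}$ and $Y_\infty\coloneqq Y^F$. For $n\in\Nbar\coloneqq\mathbb N\cup\{\infty\}$, let $\Sigma_n\coloneqq\Cov(Y_n)$, and let $P_n\coloneqq\E[\,\cdot\mid\sigma(Y_n)]$ be the orthogonal projection of $L^2(\Prob)$ onto $L^2(\sigma(Y_n))$. We shall test convergence on the variables $\varphi(Y_m)$, $m\in\Nbar$. These need not span a dense subspace, even among functionals of the sequence itself. The next example shows this, and also why it does no harm.

\begin{example}\label{ex:nondense}
Let $\xi_0,\xi_1,\ldots$ be the Wiener integrals of an orthonormal sequence against a Brownian motion, so that they are independent and standard normal. Take $Y_n=\xi_0+\xi_n/n$ and $Y_\infty=\xi_0$. Then $Z\coloneqq\xi_1\xi_2$ is a function of $(Y_1,Y_2,Y_\infty)$. Each factor omits at least one of $\xi_1,\xi_2$, so $Z$ is orthogonal to every test variable and cannot be approximated by their linear combinations. For the same reason $P_nZ=0$ for all $n\in\Nbar$, and $P_nZ\to P_\infty Z$ holds trivially.
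\end{example}

\begin{theorem}[{\citealp[Theorem~3.4]{AC}}]\label{thm:expectations}
Suppose that $F_n\to F$ in $(\Lambda^2)^q$ and that $\rank\Sigma_{F_n}=\rank\Sigma_F$ for all but finitely many $n$. Then every $Z\in L^2(\Prob)$ satisfies
\[
\E[Z\mid\sigma(Y^{F_n})]\to\E[Z\mid\sigma(Y^F)]\qquad\text{in }L^2(\Prob).
\]
\end{theorem}

\begin{proof}
If the rank is zero, the factors eventually vanish and the claim is trivial. Otherwise, select coordinates of $Y_\infty$ that form a basis of the span of all its coordinates in $L^2(\Prob)$. Since $\Sigma_n\to\Sigma_\infty$, the same coordinates of $Y_n$ are linearly independent for large $n$, and by the rank assumption they span the others. Deleting the others thus changes no $\sigma$-field. After dropping finitely many $n$, we may therefore assume that $\Sigma_n$ is invertible for every $n\in\Nbar$.

Fix $m\in\Nbar$ and a bounded $1$-Lipschitz function $\varphi:\R^q\to\R$. For $n\in\Nbar$, set
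\[
U_n\coloneqq\Cov(Y_m,Y_n)\,\Sigma_n^{-1}\,Y_n,\qquad g_n(u)\coloneqq\E[\varphi(u+Y_m-U_n)].
\]
Each of the three terms in the product defining $U_n$ converges, so $\|U_n-U_\infty\|_2\to0$. The residual $Y_m-U_n$ is uncorrelated with $Y_n$, so (a) and (b) give $P_n\varphi(Y_m)=g_n(U_n)$. Since $|g_n(u)-g_\infty(v)|\leq|u-v|+\E[|U_n-U_\infty|]$, we obtain
\begin{equation}\label{eq:regression}
\|P_n\varphi(Y_m)-P_\infty\varphi(Y_m)\|_2\leq2\,\|U_n-U_\infty\|_2\to0.
\end{equation}

Let $\mathcal S\coloneqq\{Z\in L^2(\Prob):\|P_nZ-P_\infty Z\|_2\to0\}$. This linear subspace is closed because the $P_n$ are contractions. By \eqref{eq:regression} and (c), it contains the range of $P_m$ for every $m\in\Nbar$. Hence any $Z\perp\mathcal S$ satisfies $P_mZ=0$ for all $m\in\Nbar$. But then $Z\in\mathcal S$, so $Z=0$. Thus $\mathcal S=L^2(\Prob)$.
\end{proof}

\begin{remark}\label{rem:rank}
The hypotheses served only to ensure that $U_n\to U_\infty$. For arbitrary factors, define $U_n$ by projecting each coordinate of $Y_m$ onto the span of the coordinates of $Y_n$. Then $U_n=P_nY_m$ by (a), and the inequality in \eqref{eq:regression} still holds. Consequently, whatever the ranks, $P_nZ\to P_\infty Z$ in $L^2$ for all $Z\in L^2(\Prob)$ if and only if $P_nY_m\to P_\infty Y_m$ in $L^2$ for all $m\in\Nbar$. With $Y_\infty=0$ and the variables of Example~\ref{ex:nondense}, this condition holds for $Y_n=\xi_n/n$ and fails for $Y_n=\xi_0/n$.
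\end{remark}

\begin{remark}
The proof only requires each pair $(Y_m,Y_n)$ to be centred Gaussian, whereas the two earlier routes work inside a jointly Gaussian family. The pairwise requirement is strictly weaker. In Example~\ref{ex:nondense}, replace $\xi_3$ by $|\xi_3|\operatorname{sgn}(\xi_1\xi_2)$. The variables $\xi_1,\xi_2,\ldots$ remain standard normal, pairwise independent and jointly independent of $\xi_0$, so all pairs of factors are Gaussian. The whole family is not, since now $\xi_1\xi_2\xi_3\geq0$.
\end{remark}

We turn to conditional distributions. For probability measures $\nu,\nu'$ on $\R$, let $\dBL(\nu,\nu')$ be the supremum of $|\int\varphi\,\mathrm d\nu-\int\varphi\,\mathrm d\nu'|$ over all $\varphi:\R\to\R$ with
\begin{equation}\label{eq:test}
\|\varphi\|_\infty+\sup_{x\neq y}\frac{|\varphi(x)-\varphi(y)|}{|x-y|\wedge1}\leq1.
\end{equation}
This metric is bounded by $2$ and induces the weak topology. That topology is separable, so the distance between two random probability measures is a random variable.

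\begin{theorem}[{\citealp[Theorem~3.7]{AC}}]\label{thm:distributions}
Under the hypotheses of Theorem~\ref{thm:expectations},
\[
D_n\coloneqq\dBL(\mu_{Y^{F_n}},\mu_{Y^F})\to0\qquad\text{in }L^p(\Prob)\text{ for all }p\in[1,\infty).
\]
In particular, $\mu_{Y^{F_n}}\to\mu_{Y^F}$ weakly in probability.
\end{theorem}

\begin{proof}
Given $\varepsilon>0$, choose a Borel function $s:\R\to\R$ with finitely many values such that $\E[|G-s(G)|]\leq\varepsilon$, and let $B_1,\ldots,B_k$ be its level sets. If $\varphi$ satisfies \eqref{eq:test}, then $|\varphi(x)-\varphi(s(x))|\leq|x-s(x)|$, while $\varphi\circ s$ is bounded by $1$ and constant on each $B_j$. Therefore
\[
D_n\leq\int_\R|x-s(x)|\,(\mu_{Y_n}+\mu_{Y_\infty})(\mathrm dx)+\sum_{j=1}^k|\mu_{Y_n}(B_j)-\mu_{Y_\infty}(B_j)|.
\]
The integral has expectation $2\E[|G-s(G)|]\leq2\varepsilon$. The sum tends to zero in $L^2(\Prob)$ by Theorem~\ref{thm:expectations}, because $\mu_{Y_n}(B_j)=P_n\mathbf 1_{\{G\in B_j\}}$. As $\varepsilon$ is arbitrary, $\E[D_n]\to0$, and hence $\E[D_n^p]\leq2^{p-1}\E[D_n]\to0$.
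\end{proof}

For completeness, we derive the universal approximation result, following the original deduction. Let $\psi:\R\to\R$ be bounded, continuous and nonconstant, and let $\mathfrak N_\psi^d$ be the linear span of the constants and the maps $t\mapsto v\,\psi(\alpha t+\beta)$ from $[0,1]$ to $\R^d$, where $v\in\R^d$ and $\alpha,\beta\in\R$. Like \citet{AC}, we quote the fact that $\mathfrak N_\psi^d$ is dense in $\Lambda^2$ from \citet[Proposition~3.4 and Lemma~2.10(c)]{ARS}. Write $(\mathfrak N_\psi^d)^q=\{F_\theta:\theta\in\Theta\}$, let $\Theta_{\mathrm{nd}}$ be the set of $\theta$ for which $\Sigma_{F_\theta}$ is positive definite, and for such $\theta$ put $Y_\theta\coloneqq\Sigma_{F_\theta}^{-1/2}Y^{F_\theta}$.

\begin{corollary}[{\citealp[Corollary~3.8]{AC}}]
If $F\in(\Lambda^2)^q$ and $\Sigma_F$ is positive definite, there are $\theta_n\in\Theta_{\mathrm{nd}}$ for which $F_{\theta_n}\to F$, $m_{Y_{\theta_n}}\to m_{Y^F}$ in $L^2(\Prob)$, $\Var(m_{Y_{\theta_n}})\to\Var(m_{Y^F})$, and $\dBL(\mu_{Y_{\theta_n}},\mu_{Y^F})\to0$ in $L^p(\Prob)$ for all $p\in[1,\infty)$. Thus, for each $\varepsilon>0$, some $\theta\in\Theta_{\mathrm{nd}}$ satisfies $\Var(m_{Y_\theta})\geq\Var(m_{Y^F})-\varepsilon$, and
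\[
\sup_{\theta\in\Theta_{\mathrm{nd}}}\Var(m_{Y_\theta})
=\sup\bigl\{\Var(m_{Y^{\widetilde F}}):\widetilde F\in(\Lambda^2)^q,\ \Sigma_{\widetilde F}\text{ positive definite}\bigr\}.
\]
\end{corollary}

\begin{proof}
By density, choose $F_{\theta_n}\to F$. Then $\Sigma_{F_{\theta_n}}\to\Sigma_F$, so after dropping finitely many terms, all these matrices have rank $q$ and $\sigma(Y_{\theta_n})=\sigma(Y^{F_{\theta_n}})$. The convergence statements follow from Theorems~\ref{thm:expectations} and~\ref{thm:distributions} and the continuity of the variance on $L^2(\Prob)$. Applying them to each $\widetilde F$ shows that the left supremum is at least the right one. The choice $\widetilde F=F_\theta$ gives the reverse inequality.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

We have reproved the continuity theorems of \citet{AC} by testing convergence on functions of the conditioning factors themselves. This reduces the Gaussian input to the independence of a regression residual in finite dimensions, and the role of the rank condition to the continuity of matrix inversion. The orthogonality step is valid for any sequence of $\sigma$-fields. For nonlinear factors, such as those in a higher Wiener chaos suggested by Arandjelović and Cheridito, what remains to be found is therefore a substitute for the two-factor estimate \eqref{eq:regression}.

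\end{document}
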